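# Generative Learning with Lipschitz-Regularized α-Divergences Is Maximum Likelihood up to a Deterministic Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lipschitz-regularized $\alpha$-divergences allow a generator to be fitted without evaluating a likelihood, but their empirical values converge only at the rate $n^{-1/d}$. We prove that this curse of dimensionality costs no statistical information. Consider a regular, well-specified parametric family on $\mathbb R^d$, $d\ge3$, possibly with power-law tails, and fix any $\alpha\ge1$ and any Lipschitz constant $L$. The exact minimizer of the empirical divergence equals the maximum likelihood estimator plus a nonrandom vector, up to $o_P(n^{-1/2})$. Its covariance is therefore asymptotically the Cramér–Rao bound. The shift can be as large as $n^{-1/d}$, and simulation from the generator removes it. By contrast, the variance of the Wasserstein GAN can exceed the bound by an arbitrary factor. The proof rests on a large-scale regularity theorem for the optimal discriminator: its transport rays in the bulk of the target have length at most $n^{-1/(d+1)+o(1)}$.

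## 1 Introduction

A training objective for a generative model should be usable from samples alone, and it should not waste the information those samples contain. Maximum likelihood meets the second requirement but needs the density of the generator. The Wasserstein-1 metric meets the first, but its geometry is unrelated to Fisher information.

The Lipschitz-regularized $\alpha$-divergence of [5, 10],

$$D_\alpha^L(P\|Q)=\sup_{\gamma\in\mathrm{Lip}_L(\mathbb R^d)}\big\{\mathbb E_P[\gamma]-\mathbb E_Q[f_\alpha^*(\gamma)]\big\},\tag{1}$$

interpolates between an information divergence and $W_1$. Chen, Gu, Katsoulakis, Rey-Bellet and Zhu [7] proved that it is finite and has a variational derivative for every target $Q$, provided $P$ has a first moment. Under moment conditions they also estimated its value at the rate $n^{-1/d}$. They asked for better generalization guarantees, and whether some $\alpha$ makes learning more efficient.

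These questions concern the trained generator. Given a family $\{P_\theta\}$ and the empirical measure $Q_n$ of the data, the Lip-$\alpha$-GAN returns

$$\hat\theta_n\in\operatorname*{arg\,min}_{\theta\in\Theta}D_\alpha^L(P_\theta\|Q_n).\tag{2}$$

We analyze (2) as it stands, with the full Lipschitz ball, fixed $L$, and no smoothing. For $d\ge3$ we prove three results.

- **The variance of maximum likelihood.** The vector $\sqrt n(\hat\theta_n-\mathbb E\hat\theta_n)$ is asymptotically Gaussian with covariance the inverse Fisher information, whatever $\alpha$ and $L$ are. A bias correction that uses only simulation gives an efficient estimator.

- **Short transport rays.** The optimal discriminator has slope $L$ almost everywhere. Away from a set of vanishing probability, it keeps this slope only along segments of length at most $n^{-1/(d+1)+o(1)}$.

- **Linear response.** To leading order, the training gradient reacts like the gradient of the negative log-likelihood, both to a change of parameter and to one additional observation.

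The difficulty is one of scale. The loss at the true parameter is of order $n^{-1/d}$, while efficiency is decided by loss differences of order $1/n$. The Lipschitz ball is not a Donsker class, so the usual uniform bounds cannot resolve these differences.

Section 2 discusses earlier work and Section 3 describes the optimal discriminator. Section 4 states the main theorem. Section 5 derives it from the two regularity results, which are proved in the appendices. Section 6 lists what remains open.

## 2 Related work

**Lipschitz-regularized divergences.** Duality and variational derivatives are developed in [5, 7, 10]. The sample complexity bounds in [7] control the value of the divergence. Robust transport losses have also been used for simulation-based inference [16]. We know of no earlier limit law for (2) in dimension $d\ge3$.

**Efficiency of adversarial estimators.** Minimum divergence estimation is efficient when it is applied to a suitable density estimate [2]. Asymptotic normality of GANs with parametric discriminators is proved in [4]. Shen, Chen and Zhang [23] obtain efficiency with a suitably chosen finite-dimensional discriminator family. The closest result is that of Kaji, Manresa and Pouliot [17]. They obtain efficiency for the cross-entropy GAN with a sieve of discriminators, under conditions ensuring that the estimated loss reproduces the curvature of the oracle loss. Here the class is fixed and non-Donsker, and the corresponding curvature statement is proved.

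**Statistical optimal transport.** Bernton et al. [3] give limit laws for minimum Wasserstein estimators in dimension one. For the quadratic cost, there are central limit theorems for potentials when $d\le3$ [13] and efficiency results for plug-in functionals in low dimensions [18]. Large-scale regularity is also known for that cost [12]. The cost $|x-y|$ is not strictly convex, and its semi-discrete cells [15] can degenerate into needles. Controlling this degeneracy is our main task.

**Borrowed techniques.** Linearization by the Efron–Stein inequality follows del Barrio and Loubes [9]. Separating random from deterministic errors is standard in stochastic homogenization [1]. We also use Marton's coupling [20], test functions in the manner of Moser and Nash [21, 22], and Stone's cone argument [24]. The bias correction is indirect inference [14], in the iterated form of [19].

## 3 Background

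Fix $\alpha\ge1$ and $L>0$. Write $Pv=\int v\,dP$ and $\|v\|_{BL}=\|v\|_\infty+\mathrm{Lip}(v)$, and let $\|\cdot\|_*$ be the dual norm. Adding a constant to $\gamma$ turns (1) into

$$D_\alpha^L(P\|\mu)=\sup_{\gamma\in\mathrm{Lip}_L}\{P\gamma-\mu\phi(\gamma)\},\qquad
\phi(y)=\frac{(1+(\alpha-1)y)_+^{\alpha/(\alpha-1)}-1}{\alpha},\tag{3}$$

with $\phi(y)=e^y-1$ for $\alpha=1$. The function $\phi$ is convex and $C^1$. It satisfies $\phi(y)\ge\max(y,-1)$ and $\phi(y)=y+y^2/2+O(|y|^3)$ near zero. Wherever $\phi'>0$, we have $(\log\phi')'=(\phi')^{1-\alpha}$. For probability measures, $\phi(y)\ge y$ gives $D_\alpha^L\le LW_1$.

A *configuration* is a pair $(P,\mu)$. Here $P$ is a nonzero finite measure with a density and a first moment, and $\mu=\frac1n\sum_i\delta_{y_i}$ for at most $n$ distinct points of $\operatorname{supp}P$. The masses need not equal one.

**Lemma 3.1.** *For every configuration, (3) has a maximizer satisfying*

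$$\gamma(x)=\min_i\{\gamma(y_i)+L|x-y_i|\}.\tag{4}$$

*With $u=\phi'(\gamma)$, the measures $P$ and $u\mu$ have a coupling concentrated on $\{(x,y):\gamma(x)-\gamma(y)=L|x-y|\}$.*

*Proof.* Replacing $\gamma$ by the right side of (4) does not decrease the objective. The resulting finite-dimensional problem is coercive, so it has a solution. Differentiating along segments in $\mathrm{Lip}_L$ shows that $\gamma$ maximizes $v\mapsto(P-u\mu)v$. Thus the masses agree, and Kantorovich duality provides the coupling. ∎

The *cell* of $y_i$ is the set where $y_i$ attains the minimum in (4). It is star-shaped about $y_i$, and the segments in it that start at $y_i$ are the *transport rays*. For $d\ge2$ ties are Lebesgue null, so the coupling is given by a map $T$ with $T_\#P=u\mu$.

Primes always refer to a second configuration, and $\Delta=\gamma-\gamma'$. The Lipschitz constraint gives

$$\Delta(Tx)\le\Delta(x)\le\Delta(T'x).\tag{5}$$

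For $d=1$ the same inequalities hold along the couplings.

**Lemma 3.2 (Comparison).** *If $P'\le e^tP$ with $t\ge0$, and $\mu\le\mu'$, then $\gamma'\le\gamma+t\,\bar u^{\alpha-1}$, where $\bar u=\max_{\operatorname{supp}\mu'}u'$. In particular, the maximizer (4) is unique.*

*Proof.* Let $U=\{\gamma'-\gamma>t\bar u^{\alpha-1}\}$. By (5),

$$\int_Uu'\,d\mu'\le P'(U)\le e^tP(U)\le e^t\int_Uu\,d\mu .$$

At an atom of $\mu$ in $U$ with $u>0$, the formula for $(\log\phi')'$ gives $u'>e^tu$. So there is no such atom, and $P(U)=0$. The open set $U$ therefore contains no atom of $\mu$. By (4), it is empty. ∎

## 4 Efficiency of Lip-α-GANs

**Assumption 1.** The set $\Theta\subset\mathbb R^k$ is compact and convex with nonempty interior. The measures $P_\theta$ are distinct and have densities satisfying $\nabla_\theta p_\theta=s_\theta p_\theta$. The score $s$ is bounded and Lipschitz on $\Theta\times\mathbb R^d$, and $I(\theta)=P_\theta(s_\theta s_\theta^\top)$ is nonsingular.

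**Assumption 2.** The $P_\theta$ have a finite moment of some order greater than two. Let $\Omega_\delta(\theta)$ be the set of $x$ such that $\delta\le p_\theta\le1/\delta$ and $\mathrm{Lip}(p_\theta)\le1/\delta$ on $B(x,\delta)$. There are $C,c>0$ such that $P_\theta(\mathbb R^d\setminus\Omega_\delta(\theta))\le C\delta^c$ for all $\theta$ and $\delta>0$.

Multivariate Student-t location–scatter families with more than two degrees of freedom satisfy both assumptions. Assumption 2 also allows boundaries, jumps and disconnected supports.

Let $Y_1,\dots,Y_n$ be i.i.d. from $Q=P_{\theta_0}$, and let $\hat\theta_n$ be any measurable choice in (2). Write $\mathcal L_n(\theta)=D_\alpha^L(P_\theta\|Q_n)$, with maximizer $\gamma_\theta$. The difference $\mathcal L_n(\theta')-\mathcal L_n(\theta)$ lies between $(P_{\theta'}-P_\theta)\gamma_\theta$ and $(P_{\theta'}-P_\theta)\gamma_{\theta'}$. By Lemma 3.2, $\mathcal L_n$ is therefore $C^1$, with gradient

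$$\Psi_n(\theta)=P_\theta(\gamma_\theta s_\theta).$$

We first compare this gradient with that of the log-likelihood.

**Theorem 4.1.** *Under Assumptions 1 and 2, in every dimension and for all $\theta$,*

$$|\Psi_n(\theta)+Q_ns_\theta|\le C\,\mathcal L_n(\theta).$$

*Proof.* Drop the subscript $\theta$. Put $\eta=uQ_n$, $W=W_1(P,\eta)$ and $F(y)=y\phi'(y)-\phi(y)\ge0$. Then $\mathcal L_n=LW+Q_nF(\gamma)$. Comparing both sides near $0$ and at $\pm\infty$ gives

$$|y\phi'(y)-\phi'(y)+1|+\phi'(y)(|y|-1)_+\le CF(y).$$

Let $\bar\gamma$ be $\gamma$ clipped to $[-1,1]$. Both $\bar\gamma s$ and $|\gamma-\bar\gamma|$ are Lipschitz, so

$$|(P-\eta)(\gamma s)|\le CW+C\eta|\gamma-\bar\gamma|\le C\mathcal L_n .$$

Also $\eta(\gamma s)=\eta s-Q_ns+O(\mathcal L_n)$, and $|\eta s|=|(\eta-P)s|\le CW$. ∎

**Remark 1.** In dimension one this already gives efficiency. Lipschitz functions then form a Donsker class modulo constants [8]. Estimate (10) below and the Lipschitz bound give $\|\gamma_{\theta_0}\|_{L^2(Q)}\to0$ in probability. Hence $\mathcal L_n(\hat\theta_n)\le(Q-Q_n)\gamma_{\theta_0}=o_P(n^{-1/2})$, and $\hat\theta_n$ solves the likelihood equation to that order. For $d\ge3$ the error in Theorem 4.1 is of order $n^{-1/d}$. The main theorem shows that its effect is essentially nonrandom.

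**Theorem 4.2 (Maximum likelihood up to a shift).** *Let $d\ge3$, $\alpha\ge1$ and $L>0$, and suppose Assumptions 1 and 2 hold. Put $b_n(\theta)=\mathbb E_\theta\hat\theta_n$. Uniformly for $\theta_0$ in compact subsets of the interior of $\Theta$,*

$$n\,\mathbb E\big|\hat\theta_n-b_n(\theta_0)-I(\theta_0)^{-1}Q_ns_{\theta_0}\big|^2\longrightarrow0,
\qquad|b_n(\theta_0)-\theta_0|\le Cn^{-1/d}.\tag{6}$$

*Consequently $\hat\theta_n=\hat\theta_n^{\mathrm{MLE}}+(b_n(\theta_0)-\theta_0)+o_P(n^{-1/2})$, and $n\operatorname{Cov}(\hat\theta_n)\to I(\theta_0)^{-1}$.*

The function $b_n$ can be evaluated by training on synthetic data, so the following correction needs no likelihood.

**Corollary 4.3.** *In the setting of Theorem 4.2, let $\tilde\theta_n$ minimize $|b_n(\theta)-\hat\theta_n|$ over $\Theta$. Then $\sqrt n(\tilde\theta_n-\theta_0)\Rightarrow\mathcal N(0,I(\theta_0)^{-1})$.*

*Proof.* Let $K$ be a small closed ball about $\theta_0$. Differentiating the law of the sample and using (6),

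$$\nabla b_n(\theta)=n\,\mathbb E_\theta\big[(\hat\theta_n-b_n(\theta))(Q_ns_\theta)^\top\big]\to\mathrm{Id}$$

uniformly on $K$. Lemma A.1(iii) gives $b_n(\theta)\to\theta$ uniformly on $\Theta$. With probability tending to one, $\theta\mapsto\theta+\hat\theta_n-b_n(\theta)$ is thus a contraction of $K$, and its fixed point is $\tilde\theta_n$. Hence $(\mathrm{Id}+o(1))(\tilde\theta_n-\theta_0)=\hat\theta_n-b_n(\theta_0)$, and (6) applies. ∎

**Example 1 (The shift can have order $n^{-1/d}$).** Take $\alpha=1$ and $P_\theta=\theta U_1+(1-\theta)U_2$ with $\theta\in[\frac14,\frac34]$. Here $U_1,U_2$ are uniform on disjoint closed cubes of sides $1$ and $\ell$. Let $\hat\pi$ be the fraction of the data in the first cube, and let $D_j$ be the divergence from $U_j$ to the empirical measure of the data in cube $j$.

By (10), the two maximizers tend to zero uniformly on their cubes. So for $\theta$ near $\theta_0$, with probability tending to one, the constraint between the cubes is inactive and

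$$\mathcal L_n(\theta)=\mathrm{KL}\big(\mathrm{Ber}(\theta)\|\mathrm{Ber}(\hat\pi)\big)+\theta D_1+(1-\theta)D_2 .$$

Thus $\operatorname{logit}\hat\theta_n=\operatorname{logit}\hat\pi-(D_1-D_2)$. Testing with $L$ times the distance to the sample gives $D_1\ge cn^{-1/d}$, whereas $\mathbb ED_2\le C\ell n^{-1/d}$. For small $\ell$, the second bound in (6) is attained.

**Example 2 (The Wasserstein GAN is not efficient).** Mix the uniform laws on unit cubes centered at $0$, $2e_1$ and $Me_1$, with weights

$$\tfrac13+\theta,\qquad\tfrac13-\theta-\theta/\sqrt M,\qquad\tfrac13+\theta/\sqrt M,\qquad|\theta|\le\tfrac1{10}.$$

Take $M$ large and $\theta_0=0$, so that $I(0)\ge3$. Let $\theta^*$ match the third weight to its empirical frequency. Its variance is $2M/(9n)$.

At $\theta^*$, choose Kantorovich potentials separately on the first two cubes and on the third, both bounded independently of $M$. Adding $\pm M/2$ on the third cube gives a 1-Lipschitz test function. Hence

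$$W_1(P_\theta,Q_n)\ge W_1(P_{\theta^*},Q_n)+(\sqrt M/2-C)|\theta-\theta^*|.$$

The Wasserstein estimator is therefore $\theta^*$ with probability tending to one. Its efficiency tends to zero as $M\to\infty$, while Theorem 4.2 applies for every $M$.

## 5 Short transport rays imply linear response

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-K})$ for every $K$. In this section the hypotheses of Theorem 4.2 hold. We set

$$\delta=e^{-\sqrt{\log n}},\qquad\Omega=\Omega_\delta(\theta_0),\qquad I=I(\theta_0),\qquad\Theta_n=\{|\theta-\theta_0|\le n^{-1/(5d)}\}.$$

**Theorem 5.1 (Short rays).** *For every $b<1/(d+1)$, w.o.p. every transport ray of $(Q,Q_n)$ that meets $\Omega$ has length at most $n^{-b}$.*

The proof is in Appendix B. A short cell of volume about $1/n$ cannot be too thin. This leaves slack in the Lipschitz constraints between data points, which limits how far a perturbation can travel. Appendix C makes this precise and proves the following.

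**Theorem 5.2 (Linear response).** *There is a deterministic sequence $\varepsilon_n\to0$ with these properties.*

*(i) W.o.p., for all $\theta,\theta'\in\Theta_n$,*

$$|\Psi_n(\theta')-\Psi_n(\theta)-I(\theta'-\theta)|\le\varepsilon_n\big(|\theta'-\theta|+n^{-1/2}\big).$$

*The same inequality holds for $\mathbb E\Psi_n$.*

*(ii) For every $\theta\in\Theta_n$,*

$$n\,\mathbb E\big|\Psi_n(\theta)-\mathbb E\Psi_n(\theta)+(Q_n-Q)s_\theta\big|^2\le\varepsilon_n .$$

*Proof of Theorem 4.2.* Theorem 4.1 and (8) below give $|\mathbb E\Psi_n(\theta_0)|\le Cn^{-1/d}$. By (i), the continuous map $\theta\mapsto\theta-I^{-1}\mathbb E\Psi_n(\theta)$ sends a ball of radius $C'n^{-1/d}$ about $\theta_0$ into itself. Brouwer's theorem gives a nonrandom $\theta_n^*$ in this ball with $\mathbb E\Psi_n(\theta_n^*)=0$.

By Lemma A.1(iii), w.o.p. $\hat\theta_n\in\Theta_n$, and then $\Psi_n(\hat\theta_n)=0$. Part (i) yields, w.o.p.,

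$$\big|\hat\theta_n-\theta_n^*+I^{-1}\Psi_n(\theta_n^*)\big|\le C\varepsilon_n\big(|\Psi_n(\theta_n^*)|+n^{-1/2}\big).$$

By (ii) and the uniform convergence $s_{\theta_n^*}\to s_{\theta_0}$, we have $\Psi_n(\theta_n^*)=-Q_ns_{\theta_0}+o(n^{-1/2})$ in $L^2$. Since $\Theta$ is bounded,

$$\hat\theta_n=\theta_n^*+I^{-1}Q_ns_{\theta_0}+o(n^{-1/2})\quad\text{in }L^2 .$$

Taking expectations gives $b_n(\theta_0)=\theta_n^*+o(n^{-1/2})$, and (6) follows. All estimates in the appendices are uniform in $\theta_0$. ∎

## 6 Conclusions and discussions

For regular families in dimension $d\ge3$, the curse of dimensionality enters the Lip-$\alpha$-GAN only through a deterministic, removable shift. This answers the question of [7] about the choice of $\alpha$ at the level of first-order statistical efficiency. Every $\alpha\ge1$ and every $L>0$ give the optimal variance, while $W_1$ alone does not.

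The theorem has limits. Our argument does not cover $d=2$. It requires a well-specified family with a bounded score and more than two moments. This excludes supports that move with the parameter, as well as the tail index as an unknown. It concerns the exact optimization (2), with the expectation under the generator computed exactly. We have not determined how many generated samples suffice.

## Appendix A. Notation for the proofs

Fix any $0<c_0\le1/(6d(d+2))$ and put

$$A=n^{-c_0},\qquad w=n^{-1/d},\qquad r_*=(n\sqrt A)^{-1/(d+1)}.$$

Then

$$w\le An^{-1/(d+1)},\qquad n^{-1/(d+1)}\le r_*\le A\sqrt w .\tag{7}$$

We write $a\lessapprox b$ if $a\le n^{o(1)}b$ with a deterministic factor, and $a\approx b$ if both directions hold. In particular $\delta\approx1$. A term is *negligible* if it is $O(n^{-K})$ for every $K$. Volumes $|E|$, norms $\|\cdot\|_p$ and unlabelled integrals refer to Lebesgue measure. The inequalities of Bernstein, McDiarmid and Efron–Stein are used in their standard forms [6].

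Theorem 1 of [11] states, for $d\ge3$ and a finite moment of order greater than two, that

$$\mathbb EW_1(Q_n,Q)\le Cn^{-1/d}.\tag{8}$$

McDiarmid's inequality then gives $\|Q_n-Q\|_*\le Cn^{-1/d}$ w.o.p.

For a configuration, let $\rho(x)=|x-Tx|$ and $e(x)=(x-Tx)/\rho(x)$, so that $\nabla\gamma=Le$ a.e. Let $h(x)$ be the length by which the ray through $x$ extends beyond $x$, and put $\omega=1+\rho/h$. For two configurations, put

$$\nu=P-P'+u'(\mu'-\mu).\tag{9}$$

We call $(P,\mu)$ *admissible* if $P=e^fQ$ with $\|f\|_{BL}\le Cn^{-1/(5d)}$, and $\mu$ is $Q_n$ or $Q_n-\frac1n\delta_{Y_1}$. Deleting one point changes nothing in Appendices A and B, so we write those proofs for $Q_n$.

**Lemma A.1.** *W.o.p., the following hold for all admissible configurations.*

*(i) $|\gamma|\le A$ within distance $0.9\delta$ of $\Omega$, and $|\gamma(x)|\le C(1+|x|)$ everywhere.*

*(ii) $\max_{\operatorname{supp}\mu}u\le\log^2n$.*

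*(iii) $|\hat\theta_n-\theta_0|\le Cn^{-1/(4d)}$, uniformly in $\theta_0\in\Theta$.*

*Moreover, $|\gamma(x)|\le C(1+|x|+\max_i|Y_i|)$ always holds.*

*Proof.* (i) Let $\bar\gamma$ be $\gamma$ clipped to $[-1,1]$. Lemma 3.1 gives $\mu(u\bar\gamma)\le P\bar\gamma$, and $(u-1)\bar\gamma\ge c\bar\gamma^2$. Hence

$$Q\bar\gamma^2\le C\big(\|P-\mu\|_*+\|Q-\mu\|_*\big).\tag{10}$$

The right side is at most $Cn^{-1/(5d)}$ w.o.p. Near $\Omega$, the Lipschitz bound and the lower density bound give $|\bar\gamma(x)|^{d+2}\lessapprox Q\bar\gamma^2$. This proves the first claim. The second follows because $\Omega$ meets a fixed ball.

(ii) At an atom where $\gamma$ is largest, the cell is contained in the Voronoi cell. Cover space by finitely many cones with apex $Y_i$ and angular diameter less than $\pi/3$. In each cone, the Voronoi cell of $Y_i$ reaches no farther than the nearest other sample in that cone. This part therefore has $Q$-mass greater than $t$ with probability at most $(1-t)^{n-2}$. Take $t=c\log^2n/n$ and a union bound.

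(iii) Take $P=Q$, and let $\gamma_M$ be $\gamma$ clipped to $[-M,M]$ with $M\ge1$. Since $\phi(\gamma)\ge\gamma_M$,

$$\mathcal L_n(\theta_0)\le Q(\gamma-\gamma_M)+(Q-Q_n)\gamma_M\le C/M+CMn^{-1/d}.$$

Thus $\mathcal L_n(\hat\theta_n)\le Cn^{-1/(2d)}$. Testing (3) with small multiples of bounded Lipschitz functions gives $\mathcal L_n(\theta)\ge c\|P_\theta-Q_n\|_*^2$. Also $\|P_\theta-Q\|_*\ge c|\theta-\theta_0|$. This follows locally by testing with the score, and globally by identifiability and compactness.

For the last assertion, the $\mu$-average of $u$ is $1+o(1)$. So $\gamma\le1$ at some atom and $\gamma\ge-1$ at some atom. ∎

## Appendix B. Proof of Theorem 5.1

**Lemma B.1.** *For two configurations, almost everywhere,*

$$|e-e'|^2\le\frac2L(\Delta\circ T'-\Delta)\Big(\frac1h+\frac1{\rho'}\Big),\qquad
|e-e'|^2\le\frac2L(\Delta-\Delta\circ T)\Big(\frac1{h'}+\frac1\rho\Big).$$

*Proof.* Put $Lg=\Delta(T'x)-\Delta(x)=\gamma(T'x)+L\rho'-\gamma(x)$. Since $\gamma(x+he)=\gamma(x)+Lh$,

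$$h+\rho'-g\le|he+\rho'e'|\le h+\rho'-\frac{h\rho'|e-e'|^2}{2(h+\rho')}.$$

This is the first inequality, with $h=\infty$ handled by a limit. The second is symmetric. ∎

**Definition B.2.** Let $n^{-1/(d+1)}\le r\le8A/L$. A configuration is *$r$-regular* on a ball $B$ if the following hold.

- (R1) The density of $P$ lies in $[\delta/2,2/\delta]$ on $B$. For some grid of cubes of side $An^{-1/(d+1)}$, every cube $S\subset B$ satisfies $|\mu(S)-P(S)|\le AP(S)$.
- (R2) $|\gamma|\le A$ on $B$.
- (R3) $|\gamma(x)-\gamma(x')|\le\frac L4(|x-x'|+r)$ for $x,x'\in B$.

**Lemma B.3.** *Suppose a configuration is $r$-regular on $B$, and let $B^-$ be the concentric ball with radius smaller by $c\delta$. Let $V$ be a cell that meets $B^-$, with atom $y$.*

*(a) $V\subset B(y,r)$ and $|V|\approx1/n$.*

*(b) With $V^\circ=V\cap\{\omega\le n^5\}$,*

$$|V\setminus V^\circ|\le dn^{-5}|V|,\qquad\int_{V^\circ}\rho\omega\lessapprox\int_V\rho,\qquad\int_{V^\circ}\frac\omega\rho+\int_V\frac1\rho\lessapprox\frac{|V|}w .$$

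*(c) $\int_{B(x_0,r)}\rho\lessapprox Ar^{d+1}$ for $x_0\in B^-$.*

*Proof.* (a) By (R3), a segment in $B$ on which $\gamma$ has slope $L$ has length at most $r/3$. Also $P(V)=u(y)/n=(1+O(A))/n$.

(b) Use polar coordinates about $y$. On a maximal ray of length $R$, we have $\omega=R/(R-\rho)$. For $j=\pm1$, the integral of $\rho^{j+d-1}\omega$ over $\{\omega\le n^5\}$ is at most $5R^{j+d}\log n$. Finally $\int_V\rho^{-1}\le C|V|^{1-1/d}$ by rearrangement.

(c) Let $\tilde\gamma(x)=\inf_{x'\in B}\{\gamma(x')+\frac L4|x-x'|\}$. Let $v$ be $\gamma-\tilde\gamma$ clipped to $[0,Lr/4]$. By (R3), the clipping is inactive on $B$. Put $\chi(x)=e^{-|x-x_0|/r}$. For a ray inside $B$,

$$(\chi v)(x)-(\chi v)(Tx)\ge\big(\tfrac34-\tfrac14e^{1/3}\big)L\rho(x)\chi(x).$$

All other rays contribute negligibly. So up to negligible terms, $P(\chi\rho)\le C(P-u\mu)(\chi v)$. On each grid cube, $\chi v\le Cr\chi$ and $\chi v$ oscillates by at most $CAr\chi$. By (R1) and (R2), the right side is at most $CAr\,P\chi\lessapprox Ar^{d+1}$. ∎

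The next lemma improves the scale. For $r_*\le r\le8A/L$, put

$$\epsilon=\frac{c_0}{10d^2},\qquad r'=n^{-\epsilon}r,\qquad\lambda=\frac{Lr'}{50},\qquad\Lambda=n^{-2\epsilon}r .$$

For large $n$, these choices give $\Lambda\ge An^{-1/(d+1)}\ge w$ and

$$n^{2d\epsilon}\big(Ar+n^{-1/(d+1)}\big)\le n^{-\epsilon}\lambda,\qquad n\Lambda^d\lambda\ge n^{2\epsilon}.\tag{11}$$

Given two configurations and a point $x_0$, let $\lambda G$ be $\Delta$ clipped to $[\lambda,1]$. With $N=\log^2n$, define

$$\chi(x)=\exp\big(-|x-x_0|\log^4n/\delta\big),\qquad\zeta=\chi G^N .$$

The function $\zeta$ has two properties.

- (Z1) On any cube of side $\Lambda$, $\log\zeta$ oscillates by $\lessapprox n^{-\epsilon}$.
- (Z2) Outside any ball $B(x_0,c\delta)$, $\zeta$ is negligible and decays exponentially, even after multiplication by $e^{C|x-x_0|}$.

Also $\|\zeta\|_1\gtrapprox1$, so negligible terms can be absorbed below.

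**Lemma B.4 (Local stability).** *Suppose both configurations are $r$-regular on $B(x_0,2c\delta)$, and*

$$\nu\zeta\lessapprox n^{-1/2}\|\zeta\|_2+n^{-\epsilon}\lambda\|\zeta\|_1 .\tag{12}$$

*Then $\Delta(x_0)\le2\lambda$ for large $n$.*

*Proof.* **1. An energy inequality.** Since $T_\#P=u\mu$ and $T'_\#P'=u'\mu'$,

$$\mu\big((u-u')\zeta\big)+P(\zeta-\zeta\circ T)+P'(\zeta\circ T'-\zeta)=\nu\zeta .$$

By (Z2) and Lemma B.3(a), only $B_0=B(x_0,c\delta)$ matters.

On $B_0$, we have $u-u'\ge\lambda/2$ where $\Delta>\lambda$. Elsewhere on $B_0$, $\zeta\le1$ and $|u-u'|\le1$. So the first term is at least $\frac\lambda2\mu\zeta-2$. Moreover $\mu\zeta\gtrapprox\|\zeta\|_1$ by (R1) and (Z1).

Define $\varpi$ by $1/\varpi=\omega/\rho+1/\rho'$. By (5), the convexity of $t\mapsto t^N$ and Lemma B.1,

$$\zeta-\zeta\circ T\ge(\chi-\chi\circ T)G^N\ge-n^{o(1)}\rho\zeta,$$

$$\zeta\circ T'-\zeta\ge c\lambda\zeta\varpi|\nabla\log G|^2-n^{o(1)}\rho'\zeta .$$

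Apply Lemma B.3(c) on each cube of side $\Lambda$, and note that $(r/\Lambda)^d=n^{2d\epsilon}$. This gives $\int_{B_0}(\rho+\rho')\zeta\lessapprox n^{2d\epsilon}Ar\|\zeta\|_1$. Put $\mathcal I=\int_{B_0}\zeta\varpi|\nabla\log G|^2$. Then (11) and (12) yield

$$\lambda(\|\zeta\|_1+\mathcal I)\lessapprox1+n^{-\epsilon}\lambda\|\zeta\|_1+n^{-1/2}\|\zeta\|_2 .\tag{13}$$

**2. A Sobolev inequality.** Let $\sigma=d/(d-2)$ and $\beta=(\sigma+1)/2$. The $L^1$ Sobolev inequality gives

$$\|\zeta\|_\sigma^\beta\le C\int|\nabla\zeta^\beta|\lessapprox\int\zeta^\beta+\int_{B_0}\zeta^\beta|\nabla\log G| .$$

Consider a cube of side $\Lambda$. By Lemma B.3(a,b), the set $\{\omega>n^5\}$ has volume at most $Cn^{-5}r^d$ in it. Since $|\nabla\log G|\le2L/\lambda$, this set contributes at most $\int\zeta^\beta$ in total. On the rest of the cube, $\int1/\varpi\lessapprox r^d/w$. Cauchy–Schwarz and (Z1) now give

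$$\|\zeta\|_\sigma^\beta\lessapprox\big(\|\zeta\|_1+n^{2d\epsilon}\mathcal I/w\big)^{1/2}\|\zeta\|_\sigma^{\sigma/2}.$$

Hence $\|\zeta\|_\sigma\lessapprox n^{2d\epsilon}w^{-1}(\|\zeta\|_1+\mathcal I)$.

If $d=3$, Hölder's inequality gives $\|\zeta\|_2\le\|\zeta\|_1^{1/4}\|\zeta\|_3^{3/4}$. If $d\ge4$, then $\sigma\le2$, and (Z1) gives $\|\zeta\|_2\le C\Lambda^{2-d/2}\|\zeta\|_\sigma\le Cw^{2-d/2}\|\zeta\|_\sigma$. In both cases,

$$n^{-1/2}\|\zeta\|_2\lessapprox n^{2d\epsilon-1/(d+1)}(\|\zeta\|_1+\mathcal I).$$

**3. Conclusion.** By (11), the last two terms of (13) can be absorbed on the left. Thus $\lambda\|\zeta\|_1\lessapprox1$. By (Z1), $G(x_0)^N\lessapprox1/(\lambda\Lambda^d)\le n$, so $G(x_0)\le2$. ∎

**Proposition B.5.** *Let $(P,\mu)$ be admissible with $P$ nonrandom, and let $x_*\in\Omega$. Then w.o.p. $(P,\mu)$ is $r_*$-regular on $B(x_*,\delta/2)$, uniformly in $P$ and $x_*$.*

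*Proof.* On $B(x_*,0.9\delta)$, condition (R1) holds w.o.p. by Bernstein's inequality, because $nQ(S)A^2\gtrapprox n^{1/(d+1)-1/(6d)}$. Lemma A.1 gives (R2), and hence (R3) with $r=8A/L$.

Suppose $r\ge r_*$ and $r$-regularity holds w.o.p. on a ball. We prove (R3) with $r'$ on the concentric ball with radius smaller by $0.4\epsilon\delta$. At most $1/\epsilon$ such steps reach $r_*$. Let $x_0$ lie in the smaller ball, and let $M(x_0)$ be a median of $\gamma(x_0)$. Below, $S$ ranges over a grid of cubes of side $\Lambda$ near $x_0$.

**1. Concentration: w.o.p. $|\gamma(x_0)-M(x_0)|\le2\lambda$.** Suppose that $E=\{\gamma(x_0)>M(x_0)+2\lambda\}$ has probability at least $n^{-K}$ along a subsequence. Draw $(Y_i)$ from $Q^{\otimes n}$ conditioned on $E$. Let $1+g_i$ be the conditional density of $Y_i$ with respect to $Q$, given the preceding points.

At each step, couple $Y_i$ maximally with a point $Y_i'$ whose conditional law is $Q$. Then $(Y_i')$ is an i.i.d. sample. Take it as the second configuration, with $P'=P$.

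The chain rule for relative entropy and Markov's inequality give, with probability at least $0.9$,

$$\sum_iQ\min(g_i^2,|g_i|)\le C_K\log n .$$

Count the indices with $Y_i\ne Y_i'$ and $Y_i\in S$, and likewise those with $Y_i'\in S$. Each count has compensator at most $\sum_i\int_S|g_i|\,dQ$. The process $\exp(\text{count}-2\cdot\text{compensator})$ is a supermartingale. So w.o.p., for all $S$, each count is at most twice its compensator plus $\log^2n$.

Split $g_i$ at $|g_i|=1$ and use (Z1) and (Z2). This gives

$$|\nu|\zeta\lessapprox\frac1n\sum_iQ(|g_i|\zeta)+\frac{\|\zeta\|_1}{n\Lambda^d}\lessapprox n^{-1/2}\|\zeta\|_2+\frac{\|\zeta\|_1}{n\Lambda^d}.$$

The bound holds simultaneously for all functions with (Z1) and (Z2), so the randomness of $\zeta$ is harmless. By (11), it implies (12).

Both configurations are $r$-regular with probability $1-o(1)$, since $E$ has probability at least $n^{-K}$. Lemma B.4 gives $\gamma(x_0)\le\gamma'(x_0)+2\lambda$ with probability at least $0.8$. But $\gamma'(x_0)\le M(x_0)$ with probability at least $1/2$, which contradicts the conditioning on $E$. For the lower tail, exchange the two configurations.

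**2. Translation: $|M(x_0+z)-M(x_0)|\le6\lambda$ for $|z|\le2r'$.** Let $P'$ and $Q'$ be the images of $P$ and $Q$ under $x\mapsto x-z$. Couple $Y_i\sim Q$ and $Y_i'\sim Q'$ maximally, independently over $i$. Then $\gamma'(x_0)$ has the law of $\gamma(x_0+z)$, and both configurations are w.o.p. $r$-regular near $x_0$. Decompose

$$\nu=\big[(P-Q)-(P'-Q')\big]+\big[(\mu'-\mu)-(Q'-Q)\big]+(u'-1)(\mu'-\mu).$$

Near $x_0$, the density of $P-Q$ has Lipschitz constant $\lessapprox A$. So the first bracket has density $\lessapprox A\lambda$.

We have $|Q'-Q|(S)\lessapprox\lambda\Lambda^d$. Bernstein's inequality and (11) give, w.o.p. for all $S$,

$$|\mu'-\mu|(S)\lessapprox\lambda\Lambda^d,\qquad\big|(\mu'-\mu)(S)-(Q'-Q)(S)\big|\lessapprox\sqrt{\lambda\Lambda^d/n}\le n^{-\epsilon}\lambda\Lambda^d .$$

With (Z1) and $|u'-1|\le CA$, this yields $|\nu\zeta|\lessapprox n^{-\epsilon}\lambda\|\zeta\|_1$. Lemma B.4, used in both directions, gives $|\gamma(x_0)-\gamma'(x_0)|\le2\lambda$ w.o.p. Step 1 then gives the claim.

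**3. Conclusion.** Take a union bound over a grid of mesh $1/n$. W.o.p., $|\gamma(x)-\gamma(x')|\le11\lambda\le Lr'/4$ whenever $|x-x'|\le r'$ in the smaller ball. Subdividing segments gives (R3) with $r'$. ∎

A maximal $\delta/20$-separated subset of $\Omega$ has $n^{o(1)}$ points, because the disjoint balls around its points each have $Q$-mass $\gtrapprox1$. Proposition B.5 therefore holds at all these points at once. Since $c_0$ can be arbitrarily small, Lemma B.3(a) proves Theorem 5.1. ∎

## Appendix C. Proof of Theorem 5.2

**Lemma C.1 (Perturbations are absorbed locally).** *Suppose two configurations are $r_*$-regular on $B(x_*,\delta/2)$, with $P'\le P$ and $\mu\le\mu'$. Suppose the nonnegative measure $\nu$ in (9) has mass $m\ge n^{-2}$. If $\xi$ is supported in $B(x_*,\delta/4)$ and $\|\xi\|_{BL}\lessapprox1$, then*

$$\big|\mu((u-u')\xi)-\nu\xi\big|+\big|P(\Delta\xi)-\nu\xi\big|\lessapprox A^{1/4}m .$$

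*Proof.* Write $r=r_*$. Unlabelled integrals are over $B(x_*,\delta/3)$, enlarged by $O(r)$ when we complete cells or cubes. By Lemma 3.2, $\Delta\ge0$ and $u\ge u'$. Put

$$J=\Delta\circ T'-\Delta\circ T\ge0,\qquad\bar\Delta=\Delta+n^{-5},\qquad a=|T-T'| .$$

**1. Mass balance.** Let $\tilde\nu=T_\#(P-P')+u'(\mu'-\mu)$, which also has mass $m$. For every function $H$,

$$P'(H\circ T'-H\circ T)=\tilde\nu H-\mu\big((u-u')H\big).\tag{14}$$

The choice $H=1$ gives $\mu(u-u')=m$. Since $u-u'=(1+O(A))\Delta$ in the ball, $\int\bar\Delta\circ T\lessapprox m$.

Now take $H=\log(1+n^5\min(\Delta,1))$. The integrand on the left of (14) is nonnegative, so

$$\int\frac J{\bar\Delta\circ T'}\le\int\log\frac{\bar\Delta\circ T'}{\bar\Delta\circ T}\lessapprox m .\tag{15}$$

In particular, $\int J\lessapprox Am$ and $\int\bar\Delta\circ T'\lessapprox m$.

Let $F$ be the part of the ball where

$$\bar\Delta\circ T'\le2\bar\Delta\circ T,\qquad\omega,\omega'\le n^5,\qquad T'x\in\operatorname{supp}\mu .$$

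Its complement in the ball has volume $\lessapprox m$, by (15), Lemma B.3(b) and the definition of $m$.

**2. The perturbation avoids long rays.** Lemma B.1 gives $|\nabla\Delta|^2\le CJ(\omega/\rho+1/\rho')$. On $F$, use Cauchy–Schwarz, (15), and Lemma B.3(b) cell by cell. Off $F$, use $|\nabla\Delta|\le2L$. The result is

$$\int|\nabla\Delta|\lessapprox m+m^{1/2}\Big(\int_F(\bar\Delta\circ T)\frac\omega\rho+\frac{\bar\Delta\circ T'}{\rho'}\Big)^{1/2}\lessapprox\frac m{\sqrt w}.$$

On cubes of side $r$, split $\Delta$ into its mean and the remainder. Lemma B.3(c), the $L^1$ Poincaré inequality and (7) give

$$\int\Delta(\rho+\rho')\lessapprox Arm+r^2m/\sqrt w\lessapprox Arm .$$

Together with $\int J\lessapprox Am$, this yields

$$\int(\bar\Delta\circ T)\rho+\int(\bar\Delta\circ T')\rho'\lessapprox Arm .\tag{16}$$

**3. Slack in the Lipschitz constraints.** Let $y$ be an atom in the ball, with cell $V$. Let $0<|y-z|\le2r$, and write

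$$\gamma(y)-\gamma(z)=(1-\kappa_0)L|y-z|,\qquad v=\frac{y-z}{|y-z|}.$$

If $y+te\in V$ with $|e|=1$, the computation in Lemma B.1 gives

$$t^2|e-v|^2\le2\kappa_0t(t+|y-z|)\le6\kappa_0r^2 .$$

So $V$ lies within distance $r\sqrt{6\kappa_0}$ of a segment of length $r$. Since $d\ge3$ and $\kappa_0\le2$,

$$1/n\lessapprox|V|\le Cr^d\kappa_0^{(d-1)/2}\le Cr^d\kappa_0 .$$

Hence $\kappa_0\ge\kappa$ for some $\kappa\approx1/(nr^d)$. The same holds for the second configuration.

For $x\in F$, both $Tx$ and $T'x$ are atoms of both configurations. Therefore

$$L(\rho-\rho')\le\gamma(T'x)-\gamma(Tx)\le(1-\kappa)La,$$

and the same bound holds for $L(\rho'-\rho)$, using $\gamma'$. Since $a^2=(\rho-\rho')^2+\rho\rho'|e-e'|^2$, we obtain

$$\kappa a^2\le\rho\rho'|e-e'|^2\le CJ(\rho\omega+\rho'\omega').$$

The last step uses the first inequality of Lemma B.1 if $\rho\ge\rho'$, and the second otherwise. Cauchy–Schwarz, (15), Lemma B.3(b) and (16) now give

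$$\Big(\int_Fa\Big)^2\lessapprox m\cdot nr^d\cdot Arm=A^{1/2}m^2 .$$

Off $F$, use $a\le2r$. Thus $\int a\lessapprox A^{1/4}m$.

**4. Conclusion.** Take $H=\xi$ in (14), and note that $|\tilde\nu\xi-\nu\xi|\lessapprox rm$. This proves the first estimate. For the second,

$$|P(\Delta\xi)-\mu(u\Delta\xi)|\lessapprox\int J+r\int\Delta\circ T\lessapprox Am,$$

and $u\Delta=(1+O(A))(u-u')$ on the support of $\xi$. ∎

Let $\xi_0=(1-20\operatorname{dist}(\cdot,\Omega)/\delta)_+$. Use a partition of unity with $n^{o(1)}$ pieces, centered on the separated set from Appendix B. Lemma C.1 then applies w.o.p. to ordered admissible pairs, with $\xi=\xi_0$ or any component of $\xi_0s_\theta$.

The last bound of Lemma A.1 and Hölder's inequality show that the exceptional events contribute negligibly to the first and second moments of $\Psi_n$.

*Proof of Theorem 5.2(i).* First let $\theta\ne\theta'$ belong to a maximal $1/n$-separated subset of $\Theta_n$, and put $t=|\theta'-\theta|$. For a suitable $C$, the measure $P=e^{Ct}P_\theta$ dominates both $P_\theta$ and $P_{\theta'}$. Apply Lemma C.1 to the pairs $(P,P_\theta)$ and $(P,P_{\theta'})$, with $\mu=\mu'=Q_n$, and subtract. This gives

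$$P\big((\gamma_{\theta'}-\gamma_\theta)\xi_0s_\theta\big)=(P_{\theta'}-P_\theta)(\xi_0s_\theta)+o(t)=I(\theta'-\theta)+o(t).$$

Lemmas 3.2 and A.1(ii) give $\|\gamma_{\theta'}-\gamma_\theta\|_\infty\le t\log^Cn$. Also $Q(\mathbb R^d\setminus\Omega)\le C\delta^c$, which is smaller than every inverse power of $\log n$. We may therefore remove $\xi_0$ and replace $P$ by $P_\theta$ at a cost $o(t)$.

The remaining part of $\Psi_n(\theta')-\Psi_n(\theta)$ is

$$\int\gamma_{\theta'}(s_{\theta'}p_{\theta'}-s_\theta p_\theta).$$

It is at most $Ct\,Q|\gamma_{\theta'}|=o(t)$ by Lemma A.1(i).

A union bound covers all pairs in the separated set. The last two bounds also show that $\Psi_n$ is $\log^Cn$-Lipschitz on $\Theta_n$, which extends the estimate to all pairs. Taking expectations gives the claim for $\mathbb E\Psi_n$. ∎

*Proof of Theorem 5.2(ii).* Take $P=P'=P_\theta$, $\mu'=Q_n$ and $\mu=Q_n-\frac1n\delta_{Y_1}$. Then $\nu=m\delta_{Y_1}$ with $m=u'(Y_1)/n$. Deleting $Y_1$ changes $\Psi_n(\theta)$ by $P(\Delta s_\theta)$. By the Efron–Stein inequality applied to $\Psi_n(\theta)+Q_ns_\theta$, it suffices to prove

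$$\mathbb E\big|nP(\Delta s_\theta)-s_\theta(Y_1)\big|^2\to0 .\tag{17}$$

Where $u'>0$, we have $\Delta=\int_{u'}^uv^{\alpha-2}\,dv$. Thus $u'\Delta\le u^{\alpha-1}(u-u')$ everywhere. By (5),

$$P\Delta\le\mu'(u'\Delta)\le m\Delta(Y_1)+\mu\big(u^{\alpha-1}(u-u')\big).\tag{18}$$

Recall also that $\mu(u-u')=m$. We work on the event of overwhelming probability given by Lemma A.1 and Proposition B.5.

Suppose $Y_1\notin\Omega$. Then (18) gives $nP\Delta\le(1+|Y_1|)\log^Cn$. By Hölder's inequality and Assumption 2, this case contributes at most $\delta^{c'}\log^Cn\to0$ to (17).

Suppose $Y_1\in\Omega$. Then $nm=1+O(A)$, $\Delta(Y_1)\le2A$ and $\xi_0(Y_1)=1$. Lemma C.1 with $\xi=\xi_0$ gives

$$\mu\big((u-u')(1-\xi_0)\big)\lessapprox A^{1/4}m,\qquad|P(\Delta\xi_0)-m|\lessapprox A^{1/4}m .$$

We have $u=1+O(A)$ on the support of $\xi_0$, and $u\le\log^2n$ at every atom of $\mu$. So (18) gives $P\Delta\le(1+o(1))m$. Since $\Delta\ge0$, it follows that $P(\Delta(1-\xi_0))=o(m)$.

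Lemma C.1 with $\xi=\xi_0s_\theta$ now gives $nP(\Delta s_\theta)=s_\theta(Y_1)+o(1)$, with a deterministic error bound. This proves (17). ∎
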